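\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\hx}{\hat x}
\newcommand{\hG}{\hat\Gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp asymptotics for the cost of disorder chaos\\ in the spherical mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two spherical mixed even-spin models whose disorders have correlation $t<1$, Chen, Hsieh, Hwang and Sheu showed that every value of the overlap except one, $u^*$, has a positive free energy cost. We find the exact size of this cost in two limits. Near $u^*$ it is quadratic, and we compute the coefficient for every mixture, at zero external field and at almost every other field. As $t\uparrow1$ at zero field, the coefficient is of order $(1-t)^\gamma$, where $\gamma$ is $0$, $1$, $2$, or $2-1/k$ with $k\ge2$ even, and all these exponents occur. At a fixed overlap in the support of the Parisi measure, and for every field, we compute the cost to first order in $1-t$. The first result uses a recent formula of H.-B. Chen for spherical vector spins, and the second uses Subag's TAP free energy.
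\end{abstract}

\section{Introduction and main results}

The subject of this paper is the strength of disorder chaos, the sensitivity of the Gibbs measure of a spin glass to a partial resampling of its couplings. For Ising spins, chaos was proved by Chatterjee \cite{Chatterjee} at zero field and by W.-K. Chen \cite{ChenChaos} in a field. For the spherical model, Chen, Hsieh, Hwang and Sheu \cite{CHHS} showed that all overlaps but one have an extensive free energy cost, and Chen and Sen \cite{ChenSen} treated the ground state. The last two works use the coupled form of Guerra's interpolation \cite{PT,Talagrand}, which bounds the cost from one side only. Variational formulas for coupled spherical systems were later obtained by Ko \cite{Ko,KoCS} for a common disorder, and by H.-B. Chen \cite{HBChen} for general covariances. For the actual size of the cost, the closest work that we know is Aspelmeier's replica computation \cite{Aspelmeier} in a truncated version of the Ising SK model. With $t$ the correlation of the disorders and $u$ a small overlap, it predicts a cost of order $(1-t)^{3/2}u^2$ if $u\to0$ first, and of order $(1-t)|u|^3$ if $t\uparrow1$ first.

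We ask how large a cost could be claimed in the theorem of \cite{CHHS}. This requires lower bounds on the coupled free energy, and we prove bounds that are sharp, including the constants, in both of these limits. No assumption on the type of replica symmetry breaking is made. Aspelmeier's two laws turn out to hold in a family of spherical $2+4$ models, and $3/2$ is one of infinitely many possible exponents.

Let us describe the model. Fix a nonzero mixture $\xi(q)=\sum_{p\ge1}\beta_p^2q^{2p}$ with $\xi(2)<\infty$, a field $h\in\mathbb R$, and $t\in[0,1]$. Write $a=h^2$ and $R(\s,\s')=\s\cdot\s'/N$. Let $\lambda_N$ be the uniform probability measure on the sphere $S_N\subset\mathbb R^N$ of radius $\sqrt N$. Let $X_N^1,X_N^2$ be centered jointly Gaussian processes on the ball of the same radius, each with covariance $N\xi(R)$, and with cross covariance $tN\xi(R)$. Put $-H_N^j(\s)=X_N^j(\s)+h\sum_i\sigma_i$ and $R_{1,2}=R(\s^1,\s^2)$. The coupled free energy is
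\[
p_{N,u,\alpha}=\frac1N\e\log\int_{|R_{1,2}-u|<\alpha}e^{-H_N^1(\s^1)-H_N^2(\s^2)}\,d\lambda_N(\s^1)\,d\lambda_N(\s^2).
\]

Let $\mathcal K$ be the set of functions $\psi(q)=\int_q^1y(r)dr$, where $y$ is a distribution function on $[0,1]$ that equals $1$ near $1$. The limiting free energy of one system is given by the Crisanti--Sommers formula \cite{Talagrand,ChenASS},
\begin{equation}\label{CS}
P(a)=\min_{\psi\in\mathcal K}\mathcal C_a(\psi),\qquad
\mathcal C_a(\psi)=\frac a2\psi(0)+\frac12\int_0^1\Bigl(\xi''\psi+\frac1\psi-\frac1{1-q}\Bigr)dq.
\end{equation}
We denote the unique minimizer by $\hx(q)=\int_q^1x(r)dr$ and the Parisi measure $dx$ by $\mu$. Set $P=P(a)$, $u_x=\min\supp\mu$ and $L=\hx(0)$. The \emph{cost} of the overlap $u$ is
\[
\Delta_t(u)=2P-\lim_{\alpha\downarrow0}\limsup_{N\to\infty}p_{N,u,\alpha}\ge0.
\]
For $|u|<1$, using $\liminf$ gives the same number (Proposition \ref{formula}). Theorem 1.1 of \cite{CHHS} states that if $0<t<1$, then $\Delta_t(u)>0$ for all $u\ne u^*$, where $u^*$ is the unique solution in $[-u_x,u_x]$ of
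\begin{equation}\label{ustar}
u^*=L^2\bigl(a+t\xi'(u^*)\bigr).
\end{equation}
In particular $u^*=0$ if $h=0$. Our first result gives the cost near $u^*$.

\begin{Theorem}\label{thm1}
Let $0\le t<1$ and $c=t\xi''(u^*)$. Assume that $h=0$, or that $P(\cdot)$ is twice differentiable at $a=h^2$. Then $cL^2<1$, the number
\begin{equation}\label{chi}
\chi_t=\int_0^1\frac{2\hx(q)}{(1-c\,\hx(q)^2)^2}\,dq+\frac{8(u^*)^2P''(a)}{L^2(1-cL^2)^2}
\end{equation}
is positive, and
\[
\lim_{u\to u^*}\frac{\Delta_t(u)}{(u-u^*)^2}=\frac1{2\chi_t}.
\]
If $h=0$, the last term in \eqref{chi} is omitted.
\end{Theorem}

Since $P(\cdot)$ is concave, the assumption holds for almost every $h$. The next theorem describes how the coefficient degenerates when the two disorders approach each other. If $\xi''(0)>0$ and $\xi$ is not quadratic, define $A>0$ and the even integer $k\ge2$ by
\[
\xi''(q)=\xi''(0)\bigl(1+Aq^k+O(q^{k+2})\bigr),
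\]
and put $I_k=\int_0^\infty(1+y^k)^{-2}dy$.

\begin{Theorem}\label{thm2}
The following hold as $t\uparrow1$.
\begin{enumerate}
\item[(a)] Let $h=0$. If $\xi''(0)L^2<1$, then $\chi_t$ has a finite positive limit. Otherwise $\xi''(0)L^2=1$, and
\[
\chi_t\sim
\begin{cases}
L^2x(0)^{-1}(1-t)^{-1},&\text{if $x(0)>0$},\\
2LI_kA^{-1/k}(1-t)^{-2+1/k},&\text{if $x(0)=0$ and $\xi$ is not quadratic},\\
2L(1-L)(1-t)^{-2},&\text{if $x(0)=0$ and $\xi$ is quadratic}.
\end{cases}
\]
\item[(b)] Suppose that $\xi$ is not quadratic, $\xi''(0)>1$, and $(\xi'')^{-1/2}$ is concave on $[0,1]$. Let $q_P\in(0,1)$ solve $\xi''(q)(1-q)^2=1$. If $h=0$, the second line of the display above applies. If $0<h^2<q_P\xi''(q_P)-\xi'(q_P)$, then Theorem \ref{thm1} applies and
\[
\chi_t\sim\frac{3\sqrt2\,\xi''(u_x)^{3/2}}{\xi'''(u_x)^{3/2}\,\xi'(u_x)^{1/2}}\,(1-t)^{-1/2}.
\]
\end{enumerate}
\end{Theorem}

The mixtures with $\xi''(q)=\beta^2(1+q^k/2)$ and $\beta>1$ satisfy the conditions in (b), so each exponent $2-1/k$ occurs. The spherical SK model $\xi''\equiv\beta^2$ gives the exponents $0$, $1$ and $2$ for $\beta<1$, $\beta=1$ and $\beta>1$. In particular, no bound of the form $\Delta_t(u)\ge C(\xi)(1-t)^\gamma u^2$ with $C(\xi)>0$ and a fixed $\gamma<2$ holds for all zero-field models, even if quadratic mixtures are excluded.

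These results also limit the concentration inequality in \cite[Theorem 1.2]{CHHS}. It reads $\e\langle\mathbf 1_{\{|R_{1,2}-u^*|>\varepsilon\}}\rangle\le Ke^{-N/K}$, where $\langle\cdot\rangle$ is the product of the two Gibbs measures. By Jensen's inequality, the left side is at least $e^{-N\Delta_t(u)-o(N)}$ for any $u\in(-1,1)$ with $|u-u^*|>\varepsilon$. Under the assumptions of Theorem \ref{thm1}, every valid constant therefore satisfies
\[
K\ge(2\chi_t-o(1))\,\varepsilon^{-2}\qquad\text{as }\varepsilon\downarrow0.
\]
We do not claim that this is the best $K$, since rare disorders may dominate the expectation.

Our last result takes the limit $t\uparrow1$ at a fixed overlap.

\begin{Theorem}\label{thm3}
For every $h$, $t\in[0,1]$ and $|u|<1$,
\begin{equation}\label{easy}
\Delta_t(u)\ge\frac{1-t}2\int_0^{|u|}\xi'(q)x(q)\,dq.
\end{equation}
If $u\in\supp\mu$, this is sharp to first order:
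\begin{equation}\label{slope}
\lim_{t\uparrow1}\frac{\Delta_t(u)}{1-t}=\frac12\int_0^u\xi'(q)x(q)\,dq.
\end{equation}
\end{Theorem}

The inequality \eqref{easy} comes from the choice of parameters in \cite{CHHS}, with the weights $x/(1+t)$ replaced by $x/2$; see also \cite{FPV,Talagrand}. The new statement is \eqref{slope}, which says that this choice cannot be improved at first order. In the second line of the display in Theorem \ref{thm2}(a), we will see that $\hx=(\xi'')^{-1/2}$ near $0$, so the right side of \eqref{slope} is of order $u^{k+1}$. For $k=2$ we thus obtain both of Aspelmeier's laws. They are proved as iterated limits, and we do not treat the crossover between them.

The rest of the paper has two parts. In Section 2 we rewrite the formula of the preprint \cite{HBChen} in a form that separates the two systems from their interaction. In Section 3 we show that the off-diagonal entry of a nearly optimal path can be taken uniformly close to $u^*$, and deduce Theorems \ref{thm1} and \ref{thm2}. We then prove Theorem \ref{thm3} by constructing a pair of nearby TAP states.

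\section{A Crisanti--Sommers formula for the coupled system}

We will need to vary the correlation of the external fields. For $0\le a'\le a$, replace $h\sum_i\sigma_i^j$ by $\sum_ih_i^j\sigma_i^j$, where the pairs $(h_i^1,h_i^2)$ are i.i.d.\ centered Gaussian with variances $a$ and covariance $a'$, independent of $X_N^1,X_N^2$. Let $F_{t,a'}(u)$ be the resulting value of $\lim_\alpha\limsup_Np_{N,u,\alpha}$. By rotation invariance and the law of large numbers, each system still has limiting free energy $P$, and $F_{t,a}=2P-\Delta_t$. The sum of the two Hamiltonians has covariance $N\Xi$ evaluated at the $2\times2$ overlap matrix, where
\[
\Xi(M)=\sum_{j=1,2}\bigl(\xi(M_{jj})+aM_{jj}\bigr)+\sum_{i\ne j}\bigl(t\xi(M_{ij})+a'M_{ij}\bigr).
\]

Symmetric matrices are ordered by the positive semidefinite cone, and $M\cdot M'=\tr(MM')$. Fix $|u|<1$ and let $Q=Q_u=\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$. A \emph{path for $u$} is a right-continuous nondecreasing function
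\[
\pi(s)=\begin{pmatrix}q_1(s)&p(s)\\p(s)&q_2(s)\end{pmatrix}\succeq0,\qquad 0\le s<1,
\]
with $\pi(1-)\prec Q$. It is a \emph{step path} if it takes finitely many values. Put
\[
D(s)=Q-\int_0^1\pi(s\vee r)\,dr,\qquad D_0=D(0).
\]
Then $Q-\pi(1-)\preceq D(s)\preceq D_0\preceq Q$ and $|D(s)-D_0|\le Cs$. If $U$ is a $C^2$ function near a compact convex set containing the range of $D$, define
\begin{equation}\label{tau}
\begin{split}
\tau(U)&=U(D_0)+\nabla U(D_0)\cdot(Q-D_0)\\
&\quad-\int_0^1\bigl(U(D(s))-U(D_0)-\nabla U(D_0)\cdot(D(s)-D_0)\bigr)\frac{ds}{s^2}.
\end{split}
\end{equation}
In the language of the replica method, this is the normalized trace of a function of a Parisi matrix; compare \cite{MP}. The integrand, including the factor $s^{-2}$, is bounded. So $\tau(U)$ is continuous under convergence of $u$, almost everywhere convergence of $\pi$ and $C^2$ convergence of $U$, as long as the compact set stays fixed. The aim of this section is the following analogue of Ko's formula \cite{KoCS}.

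\begin{Proposition}\label{formula}
For $0\le t\le1$, $0\le a'\le a$ and $|u|<1$, we have $F_{t,a'}(u)=\inf_\pi\mathcal F^u_{t,a'}(\pi)$, where
\[
\mathcal F^u_{t,a'}(\pi)=\frac12\Bigl(\Xi(Q)-\int_0^1\Xi(\pi(s))\,ds+\tau(\log\det)\Bigr).
\]
The infimum may be taken over all paths for $u$ or over step paths. The same holds with $\liminf_N$ in the definition of $F_{t,a'}$.
\end{Proposition}

We begin with some rules for computing $\tau$. For $f\in L^2[0,1]$ write $B_f(s)=sf(s)-\int_0^sf$. With $\bar f(s)=s^{-1}\int_0^sf$ we have $(s\bar f^2)'=f^2-(f-\bar f)^2$. Integration and polarization give the classical identity
\begin{equation}\label{hardy}
\int_0^1B_{f_1}B_{f_2}\frac{ds}{s^2}=\int_0^1f_1f_2-\int_0^1f_1\int_0^1f_2.
\end{equation}
Note that $D-D_0=-B_\pi$. We write $z=D_{12}$ for the off-diagonal coordinate, and a subscript $0$ means evaluation at $D_0$. Thus $z_0=u-\int p$. Let $\psi_j\in\mathcal K$ correspond to the law of $q_j$ under Lebesgue measure, so that $D_{jj}(s)=\psi_j(q_j(s))$ and $D_{jj}(0)=\psi_j(0)$. Finally, let
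\[
V(D)=-\frac1{z^2}\log\Bigl(1-\frac{z^2}{D_{11}D_{22}}\Bigr)=\frac1{D_{11}D_{22}}+z^2\tilde V(D).
\]
Both $V$ and $\tilde V$ are smooth and positive on positive definite matrices.

\begin{Lemma}\label{rules}
\begin{enumerate}
\item[(i)] Let $\Gamma$ be a nondecreasing Lipschitz matrix function on $[0,\bar r]$ with $\Gamma(0)=0$ and $\Gamma(\bar r)\prec Q$. Let $\pi$ be the composition of $\Gamma$ with the quantile function of a probability measure $\nu$ on $[0,\bar r]$, and put $\hG(r)=Q-\int\Gamma(r\vee r')\nu(dr')$. Then
\begin{equation}\label{curve}
\tau(U)=U(\hG(\bar r))+\int_0^{\bar r}\nabla U(\hG(r))\cdot\Gamma'(r)\,dr.
\end{equation}
Similarly, for any path and any $\bar q\in[q_j(1-),1)$,
\begin{equation}\label{scalar}
\tau(U(D_{jj}))=U(1-\bar q)+\int_0^{\bar q}U'(\psi_j(q))\,dq.
\end{equation}
\item[(ii)] If $W$ is a positive $C^2$ function, then
\begin{equation}\label{square}
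-\tau(z^2W)=-2uz_0W_0+z_0^2W_0^2\,\tau(1/W)+\int_0^1\frac{(Wz-W_0z_0)^2}{W}\frac{ds}{s^2}.
\end{equation}
\item[(iii)] For any path,
\begin{equation}\label{split}
\mathcal F^u_{t,a'}(\pi)=\sum_{j=1,2}\mathcal C_a(\psi_j)+a'z_0+t\Bigl(\xi(u)-\int_0^1\xi(p)\Bigr)-\frac12\tau(z^2V).
\end{equation}
If $Q-\pi(1-)\succeq c_0I$, then, with a constant depending only on $c_0>0$,
\begin{equation}\label{rough}
\tau(z^2V)=2uz_0V_0+O(\|p-u\|_\infty^2).
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
Both sides of \eqref{curve} are linear in $U$ and equal $U(Q)$ when $U$ is affine. So we may assume that $U$ and $\nabla U$ vanish at $D_0$. By continuity we may also assume that $\nu$ has finite support. Let $D=D^i$ on $[s_i,s_{i+1})$, where $0=s_0<\dots<s_{n+1}=1$ are the cumulative weights of $\nu$. Since $\hG'=-\nu([0,r])\Gamma'$, both sides equal
\[
U(D^n)+\sum_{i=1}^n\frac{U(D^{i-1})-U(D^i)}{s_i}.
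\]
The same argument in dimension one, with $\Gamma(r)=r$, gives \eqref{scalar}.

For (ii), apply $\tau$ to
\[
z^2W=\frac{(Wz-W_0z_0)^2}{W}+2W_0z_0\,z-\frac{W_0^2z_0^2}W.
\]
The first function on the right vanishes at $D_0$ together with its gradient, and $\tau(z)=u$.

The identity \eqref{split} follows from $\log\det D=\log D_{11}+\log D_{22}-z^2V$, from \eqref{scalar}, and from $\xi(1)-\int\xi(q_j)=\int\xi''\psi_j$. For \eqref{rough}, use \eqref{square} with $W=V$ and the bounds $|z(s)|\le\|p-u\|_\infty$ and $|z(s)-z_0|\le2s\|p-u\|_\infty$.
\end{proof}

We use the standard smoothness estimate for a process $X$ with covariance $N\xi(R)$; see \cite[Appendix C]{BSZ}. For some $C=C(\xi)$, both in expectation and with probability tending to one,
\begin{equation}\label{smooth}
\sup_{|\m|^2\le N}\|\nabla^jX(\m)\|_{\rm op}\le CN^{1-j/2},\qquad 0\le j\le3.
\end{equation}

\begin{proof}[Proof of Proposition \ref{formula}]
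Truncating the series for $\xi$ changes both sides by an arbitrarily small amount, so let $\xi$ be a polynomial. The result that we quote is \cite[Corollary 5.2]{HBChen}, with the definitions (1.8)--(1.12) and (1.17) there, at time $1/2$, with no enrichment and no deterministic field. It states that the free energy of the pair, with reference measure $\lambda_N\times\lambda_N$ conditioned on $R_{1,2}=u$, converges to
\begin{equation}\label{hopf}
\frac12\inf_\pi\Bigl(\Xi(Q)-\int_0^1\Xi(Q^{1/2}\pi Q^{1/2})+\sup_\gamma\min_{\Lambda\succ0}\mathcal J(\pi,\gamma,\Lambda)\Bigr).
\end{equation}
Here $\pi$ and $\gamma$ are right-continuous, nondecreasing and positive semidefinite on $[0,1)$, with $\pi\preceq I$ and $\gamma\in L^2$, and
\[
\mathcal J=\int_0^1\gamma\cdot(\pi-I)+\tr\Lambda-2-\log\det\Lambda+\Lambda^{-1}\cdot\gamma(0)+\int_0^1\log\frac{\det(\Lambda+B_\gamma)}{\det\Lambda}\frac{ds}{s^2}.
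\]
(Our $\gamma$ is $2q'$ in \cite{HBChen}.) Under $\lambda_N\times\lambda_N$, the overlap has density $e^{o(N)}(1-u^2)^{N/2}$. Given the overlap, the pair is $Q^{1/2}$ times a uniform orthogonal frame. So by \eqref{smooth}, $F_{t,a'}(u)$ is \eqref{hopf} plus $\frac12\log\det Q$, with either $\limsup$ or $\liminf$.

Since $\mathcal J$ is nondecreasing in $\pi$, approximation from below lets us restrict \eqref{hopf} to step functions with $\pi(1-)\prec I$, that is, to step paths for $0$. For such a path we claim that
\begin{equation}\label{dual}
\sup_\gamma\min_\Lambda\mathcal J(\pi,\gamma,\Lambda)=\tau(\log\det).
\end{equation}
By Fubini's theorem, $\int\gamma=\gamma(0)+\int s^{-2}B_\gamma$. Together with \eqref{hardy}, this gives
\begin{align*}
\mathcal J&=\tr\Lambda-2-\log\det\Lambda+(\Lambda^{-1}-D_0)\cdot\gamma(0)\\
&\quad+\int_0^1\Bigl(\log\frac{\det(\Lambda+B_\gamma)}{\det\Lambda}-B_\gamma\cdot D\Bigr)\frac{ds}{s^2}.
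\end{align*}
Take $\Lambda=D_0^{-1}$. The integrand is concave in $B_\gamma$ and is largest at $B_\gamma=D^{-1}-D_0^{-1}$, where the whole expression equals $\tau(\log\det)$. This proves one inequality in \eqref{dual}.

For the other, define a nondecreasing step function $\gamma$ by $\gamma(0)=D_0^{-1}\pi(0)D_0^{-1}$ and $d\gamma=s^{-1}d(D^{-1})$. Then $B_\gamma=D^{-1}-D_0^{-1}$. The function $\mathcal J$ is convex in $\Lambda$, because $\log\det(\Lambda+B)-\log\det\Lambda$ is convex for $B\succeq0$. Its gradient at $\Lambda=D_0^{-1}$ is
\[
I-D_0-\pi(0)-\int_0^1B_\pi\frac{ds}{s^2}=0.
\]
So the minimum over $\Lambda$ equals $\tau(\log\det)$, and \eqref{dual} follows.

The map $\pi\mapsto Q^{1/2}\pi Q^{1/2}$ is a bijection from step paths for $0$ to step paths for $u$, and it adds $\log\det Q$ to $\tau(\log\det)$. This proves the formula over step paths. By continuity of $\tau$, the infimum over all paths is the same.
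\end{proof}

\section{Proofs of main results}

We first recall the optimality condition for one system \cite[Proposition 2.1]{Talagrand}. Given $\hx\in\mathcal K$, let $G$ be the function on $[0,1)$ with
\[
G'(q)=\int_0^q\frac{dr}{\hx(r)^2}-\xi'(q)-a,\qquad\min G=0.
\]
Then $\hx$ is the minimizer in \eqref{CS} if and only if $G=0$ on $\supp\mu$. For the minimizer it follows that
\begin{equation}\label{opt}
G(q)=G'(q)=0\quad\text{and}\quad\xi''(q)\hx(q)^2\le1\qquad\text{for }q\in\supp\mu.
\end{equation}
(If $0\in\supp\mu$, then $G'(0)=-a$ forces $a=0$.) In particular,
\begin{equation}\label{ux}
u_x=L^2(a+\xi'(u_x)),\qquad L^2\xi''(u_x)\le1,
\end{equation}
and so $cL^2\le t$. Also $q/(1-q)\le\xi'(1)+a$ on $\supp\mu$, so the support stays away from $1$ when $a$ is bounded.

\begin{Lemma}\label{one}
If $\mathcal C_a(\psi_n)\to P(a)$, then $\psi_n\to\hx$ uniformly, and the corresponding quantile functions converge almost everywhere. For $a>0$ we have $P'(a)=L/2$, and $P''(a)\ge-L^3/(4u_x)$ whenever $P''(a)$ exists.
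\end{Lemma}

\begin{proof}
For $\psi(q)=\int_q^1y$, expanding $1/\psi$ around $\hx$ and integrating by parts twice gives
\begin{equation}\label{strong}
\mathcal C_a(\psi)-P(a)=\frac12\int G\,dy+\frac12\int_0^1\frac{(\psi-\hx)^2}{\psi\hx^2}\,dq.
\end{equation}
Thus $\psi_n\to\hx$ in $L^2$. The first claim follows because these functions are concave and $1$-Lipschitz. It shows that the supergradient $L/2$ of the concave function $P(\cdot)$ is continuous in $a$, so $P'(a)=L/2$.

Let $\epsilon>0$ and $\theta=(L-\psi(0))_+$. Since $\hx=L$ on $[0,u_x]$ and $\psi$ is nonincreasing, \eqref{strong} yields
\[
\mathcal C_{a+\epsilon}(\psi)-P(a)-\frac{\epsilon L}2\ge\frac{u_x\theta^2}{2L^3}-\frac{\epsilon\theta}2\ge-\frac{L^3\epsilon^2}{8u_x}.
\]
Minimizing over $\psi$ gives the bound on $P''(a)$.
\end{proof}

The next proposition adapts the argument of \cite{CHHS} to partially correlated fields. Its second part will serve as a lower bound on $\mathcal F$ that is valid for all paths.

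\begin{Proposition}\label{zero}
Let $0\le a'\le a$. For $t\in[0,1]$ and $|u|<1$,
\begin{equation}\label{trial}
F_{t,a'}(u)\le2P-\frac{1-t}2\int_0^{|u|}\xi'(q)x(q)\,dq.
\end{equation}
If $t<1$, then $f(u)=L^2(a'+t\xi'(u))-u$ has a unique zero $u'$ in $[-u_x,u_x]$, and $F_{t,a'}(u')=2P$.
\end{Proposition}

\begin{proof}
Write $u=\varsigma v$ with $v=|u|$ and $\varsigma=\pm1$. Choose $\bar q<1$ larger than $v$ and $\max\supp\mu$. On $[0,\bar q]$ let $\Gamma(q)$ have diagonal entries $q$ and off-diagonal entries $\varsigma(q\wedge v)$. Let $\nu$ have distribution function $x/2$ on $[0,v)$ and $x$ afterwards. For $q>v$ we have $\Gamma'=I$ and $\hG=\hx(q)I$. For $q<v$, the matrix $\Gamma'$ is twice the projection onto $(1,\varsigma)$, which is an eigenvector of $\hG$ with eigenvalue $\hx(q)$. In both cases $\tr(\hG^{-1}\Gamma')=2/\hx$. Also
\[
\frac12\Bigl(\Xi(Q)-\int\Xi(\pi)\Bigr)=\int_v^1(\xi'+a)x+\frac12\int_0^v\bigl((1+t)\xi'+a+\varsigma a'\bigr)x.
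\]
Now \eqref{curve} and Proposition \ref{formula} give \eqref{trial}.

By \eqref{ux}, $f'\le t-1<0$ on $[-u_x,u_x]$ and $f(u_x)\le0\le f(-u_x)$, so $u'$ exists and is unique. We check that $F_{t,a'}(u)<2P$ for all $u\ne u'$. For $u=\pm1$, Jensen's inequality gives $F_{t,a'}(u)=-\infty$. For $u_x<|u|<1$, use \eqref{trial}. For $|u|\le u_x$, let $q_1=q_2$ be the quantile function of $\mu$, and let $p\equiv u-\theta$, where $\theta$ is small and $\theta f(u)<0$. Then $p$ lies between $u$ and $u'$, so this is a path. By \eqref{split} and \eqref{rough}, its value is
\[
2P+\theta f(u)/L^2+O(\theta^2)<2P.
\]
If $F_{t,a'}(u')<2P$ held as well, finitely many windows, each with limiting free energy below $2P$, would cover $[-1,1]$. By Gaussian concentration the unconstrained pair would have limiting free energy below $2P$, which is false.
\end{proof}

From now on we abbreviate $\mathcal F^u=\mathcal F^u_{t,a}$. We say that a step path has \emph{optimal weights} if it minimizes $\mathcal F^u$ among paths whose values belong to its range. By \eqref{curve}, $\mathcal F^u$ is continuous on the closed simplex of weights. Thus any step path can be replaced by one with optimal weights, without increasing $\mathcal F^u$.

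A second order expansion of $\mathcal F^u$ could fail if $p$ were far from $u^*$ on a very short interval. The next lemma excludes this.

\begin{Lemma}\label{local}
Fix $t<1$ and let $u_n\to u^*$. Let $\pi_n$ be a step path for $u_n$ with optimal weights, and suppose that $\limsup_n\mathcal F^{u_n}(\pi_n)\le2P$. Then
\begin{enumerate}
\item[(i)] $Q_{u_n}-\pi_n(1-)\succeq c_0I$ for some $c_0>0$ and all large $n$;
\item[(ii)] $\|p_n-u^*\|_\infty\to0$;
\item[(iii)] for $j=1,2$, $\psi_{j,n}\to\hx$ uniformly, and $q_{j,n}$ converges almost everywhere to the quantile function of $\mu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Constants below do not depend on $n$. Represent $\pi_n$ as in Lemma \ref{rules}(i), with a piecewise linear $\Gamma$ on $[0,1]$ that ends at $\pi_n(1-)$, and with one atom of $\nu$ for each value of $\pi_n$. For an atom $r$, let $\pi^\theta$ be the path given by $(1-\theta)\nu+\theta\delta_r$. This makes sense for $\theta\in[0,1]$ and also for small negative $\theta$. Hence
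\begin{equation}\label{stat}
\frac d{d\theta}\mathcal F^{u_n}(\pi^\theta)\Big|_{\theta=0}=0.
\end{equation}

(i) Take $r=1$ and put $D_*=Q_{u_n}-\pi_n(1-)$. Then $\hG$ is replaced by $(1-\theta)\hG+\theta D_*$. Using \eqref{curve}, \eqref{stat}, $\hG\succeq D_*$ and $\Gamma'\succeq-\hG'$, we obtain
\begin{align*}
C\ge\Xi(\pi_n(1-))-\int_0^1\Xi(\pi_n)&=\int_0^1\tr\bigl(\hG^{-1}(\hG-D_*)\hG^{-1}\Gamma'\bigr)\\
&\ge-\int_0^1\tr\bigl(\hG^{-1}(\hG-D_*)\hG^{-1}\hG'\bigr)\ge\log\frac{\det D_0}{\det D_*}-2.
\end{align*}
By concavity of $\log\det$ in \eqref{tau},
\[
C\ge\tau(\log\det)\ge\log\det D_0+\tr(D_0^{-1}Q_{u_n})-2.
\]
So the eigenvalues of $D_0$ are bounded below. Then $\det D_*$ is bounded below, and (i) follows because $D_*\preceq2I$.

(ii) Let $r$ be any atom. By (i) and \eqref{curve}, the second derivative of $\mathcal F^{u_n}(\pi^\theta)$ is bounded on $[0,1]$. For the same reason $\pi^\theta$ is a path for $u^*$ when $n$ is large, and replacing $u_n$ by $u^*$ changes its value by $O(|u_n-u^*|)$. With \eqref{stat} we get, uniformly in $r$ and $\theta\in[0,1]$,
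\begin{equation}\label{above}
\mathcal F^{u^*}(\pi^\theta)\le2P+C\theta^2+o(1).
\end{equation}
Choose $t'\in(t,1)$ such that $a'=a-(t'-t)\xi'(u^*)\ge0$. This is possible also when $a=0$, since then $u^*=0$. For the parameters $(t',a')$, the zero in Proposition \ref{zero} is again $u^*$. Hence $\mathcal F^{u^*}_{t',a'}\ge2P$ on all paths. Put $\Theta(v)=\xi(v)-\xi(u^*)-\xi'(u^*)(v-u^*)\ge0$. Then
\[
\mathcal F^{u^*}(\pi^\theta)=\mathcal F^{u^*}_{t',a'}(\pi^\theta)+(t'-t)\int_0^1\Theta(\pi^\theta_{12})\ge2P+(t'-t)\,\theta\,\Theta(\Gamma_{12}(r)).
\]
Compare this with \eqref{above}, let $n\to\infty$, and then let $\theta\downarrow0$. We find that $\sup_s\Theta(p_n(s))\to0$. Since $\xi$ is strictly convex, (ii) follows.

(iii) By (i), (ii), \eqref{split} and \eqref{rough}, $\limsup_n\sum_j\mathcal C_a(\psi_{j,n})\le2P$. Now apply Lemma \ref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
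Put
\[
g(y)=\frac{y^2}{1-cy^2},\qquad\omega=\frac1{g(L)}=L^{-2}-c>0,\qquad\chi^0=\int_0^1g'(\hx(q))\,dq.
\]
Then $\chi^0$ is the first term in \eqref{chi}, and $\chi^0>2Lu_x/(1-cL^2)^2$. If $a>0$, Lemma \ref{one} and $|u^*|\le u_x$ show that the second term is at least $-2Lu_x/(1-cL^2)^2$. Hence $\chi_t>0$.

\smallskip
\emph{Expansion.} Let $u=u_n\to u^*$ and $w=u-u^*\ne0$. Consider any sequence of paths that satisfies (i)--(iii) of Lemma \ref{local}; we drop the index $n$. By Taylor's formula, there is a number $\tilde c=c+o(1)$ with
\[
t\Bigl(\xi(u)-\int\xi(p)\Bigr)=t\xi'(u)z_0-\frac{\tilde c}2\int(p-u)^2.
\]
By \eqref{hardy} and \eqref{square} with $W=1$, we have $\int(p-u)^2=2uz_0-\tau(z^2)$.

Let $W=V-\tilde c$. For any fixed small $c_1>0$, the range of $D$ eventually lies in the convex set $\{c_0\le D_{jj}\le L+c_1,\ |z|\le c_1\}$. On this set $W$ is bounded below by a positive constant, since $V\ge1/(D_{11}D_{22})$ and $cL^2<1$. So \eqref{split} and \eqref{square} give the identity
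\begin{equation}\label{exact}
\mathcal F^u(\pi)=\sum_j\mathcal C_a(\psi_j)+z_0\bigl(a+t\xi'(u)-uV_0\bigr)+\frac12z_0^2W_0^2\,\tau(1/W)+\mathcal R,
\end{equation}
where
\[
\mathcal R=\frac12\int_0^1\frac{(Wz-W_0z_0)^2}W\frac{ds}{s^2}\ge0.
\]

Along the limiting path $D(s)$ is a multiple of $I$. At a matrix $yI$, the function $1/(V-c)$ equals $g(y)$ and its derivative in $z$ vanishes. The continuity of $\tau$, \eqref{tau} and \eqref{scalar} therefore give $\tau(1/W)\to\chi^0$. Also $W_0\to\omega$.

Next, $a+t\xi'(u)-u/L^2=-\omega w+o(w)$ by \eqref{ustar}. With $L_j=\psi_j(0)\to L$,
\[
\frac1{L^2}-V_0=\frac{L_1-L}{L^2L_1}+\frac{L_2-L}{LL_1L_2}+O(z_0^2).
\]
Substituting into \eqref{exact}, we arrive at
\begin{equation}\label{expand}
\begin{split}
\mathcal F^u(\pi)&=\sum_j\Bigl(\mathcal C_a(\psi_j)+\frac{\epsilon_j}2(L_j-L)\Bigr)\\
&\quad-\omega wz_0+\frac12\chi^0\omega^2z_0^2+\mathcal R+o(w^2+z_0^2).
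\end{split}
\end{equation}
Here $\epsilon_j=(2u^*/L^3+o(1))z_0$ if $a>0$. If $a=0$ we take $\epsilon_j=0$, which is allowed because then $u=w$ and $uz_0(L^{-2}-V_0)=o(w^2+z_0^2)$. In that case all terms with $P''$ below are absent.

\smallskip
\emph{Lower bound on the free energy.} Choose step paths with optimal weights such that $\mathcal F^u(\pi)\le F_{t,a}(u)+o(w^2)$. Since $F_{t,a}\le2P$, Lemma \ref{local} applies. The sum over $j$ in \eqref{expand} is at least
\begin{equation}\label{fieldterm}
\begin{split}
\sum_j\Bigl(P(a+\epsilon_j)-\frac{\epsilon_jL}2\Bigr)&=2P+\frac{4(u^*)^2P''(a)}{L^6}z_0^2+o(z_0^2)\\
&=2P+\frac12(\chi_t-\chi^0)\omega^2z_0^2+o(z_0^2).
\end{split}
\end{equation}
Drop $\mathcal R$ and minimize over $z_0$, using $\chi_t>0$. This gives
\[
F_{t,a}(u)\ge2P-\omega wz_0+\frac12\chi_t\omega^2z_0^2-o(w^2+z_0^2)\ge2P-\frac{w^2}{2\chi_t}-o(w^2).
\]

\smallskip
\emph{Upper bound on the free energy.} We choose a path along which $Wz$ is nearly constant. It is the analogue of the solution of the linearized saddle point equation in \cite[Section 4.3.4]{Aspelmeier}. Let $\lambda=w/\chi_t$ and $\epsilon=2u^*\lambda/(\omega L^3)$. Let $\psi$ minimize $\mathcal C_{a+\epsilon}$, and let $q(s)$ be the corresponding quantile function. Set
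\[
q_1=q_2=q,\qquad p(s)=u-\lambda\int_{q(s)}^1g'(\psi(r))\,dr.
\]
By Lemma \ref{one}, $\psi\to\hx$ uniformly, so $g'(\psi)$ is bounded. For small $w$ the increments of $p$ are therefore dominated by those of $q$, and $\pi$ is nondecreasing.

We check that $\pi(0)\succeq0$. If $a=0$, then $\psi=\hx$ and $u=\lambda\chi^0$. So $p(s)=\lambda\int_0^{q(s)}g'(\hx)$ and $|p|\le q$. If $a>0$, then by \eqref{ux} each limit point $v$ of $q(0)$ satisfies $v=L^2(a+\xi'(v))>L^2(a+t\xi'(v))$. This forces $v>u^*$, while $p(0)\to u^*\ge0$. So $\pi$ is a path. It satisfies (i)--(iii) of Lemma \ref{local}, since $q(1-)$ stays away from $1$ and $\|p-u\|_\infty=O(w)$.

By Fubini's theorem,
\[
z(s)=-\lambda\int_{q(s)}^1g'(\psi)\psi'=\lambda g(D_{11}(s)).
\]
Hence $z_0=(1+o(1))\lambda/\omega$ and $|z(s)-z_0|\le C|\lambda|s$. Moreover
\[
Wz=\lambda+(c-\tilde c)z+z^3\tilde V,
\]
so $|Wz-W_0z_0|\le o(|\lambda|)s$ and $\mathcal R=o(w^2)$. If $a>0$, then $\epsilon_j=\epsilon+o(w)$ and $L_j-L=2P'(a+\epsilon)-2P'(a)=O(w)$. In all cases the sum over $j$ in \eqref{expand} is $2P(a+\epsilon)-\epsilon L+o(w^2)$, which agrees with the right side of \eqref{fieldterm} up to $o(w^2)$. We conclude that
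\[
F_{t,a}(u)\le\mathcal F^u(\pi)=2P-w\lambda+\frac12\chi_t\lambda^2+o(w^2)=2P-\frac{w^2}{2\chi_t}+o(w^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We keep the notation $g$, which depends on $t$. Since $cL^2\le1$, the function $g'(\hx)$ is bounded uniformly in $t$ on $[q',1]$ for each $q'>u_x$. Also $\int_{u_x}^1xg'(\hx)=g(L)$. Consequently, if $x(u_x)>0$ and $cL^2\to1$, then
\begin{equation}\label{atom}
\int_{u_x}^1g'(\hx)\sim\frac{L^2}{x(u_x)(1-cL^2)}.
\end{equation}

(a) Here $c=t\xi''(0)$, and $\xi''(0)L^2\le1$ by \eqref{ux}. The case of strict inequality is clear, so assume equality. If $x(0)>0$, use \eqref{atom}. If $\xi$ is quadratic, the optimality condition is satisfied by $\hx=\min\{(\xi'')^{-1/2},1-q\}$. When $x(0)=0$ this gives $L<1$ and
\[
\chi_t=\frac{2L(1-L)}{(1-t)^2}+\frac{L^2}{1-t}.
\]

Suppose now that $x(0)=0$ and $\xi$ is not quadratic. By \eqref{ux}, $\xi'(u_x)=\xi''(0)u_x$, so $u_x=0$. Thus $0$ is an accumulation point of $\supp\mu$. The function $(\xi'')^{-1/2}$ is strictly concave on $[0,q']$ for small $q'>0$, and we take $q'\in\supp\mu$.

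If the support had a gap in $[0,q']$, then $\hx$ would be affine on it. By \eqref{opt}, $\hx\le(\xi'')^{-1/2}$ at both ends of the gap, so the inequality would be strict inside. Then $G''>0$ on the gap, although $G'$ vanishes at both ends. Hence $[0,q']\subset\supp\mu$, and $G''=0$ gives $\hx=(\xi'')^{-1/2}$ there. It follows that
\[
\chi_t=\int_0^{q'}\frac{2\xi''(q)^{-1/2}\,dq}{\bigl(1-t+t(1-\xi''(0)/\xi''(q))\bigr)^2}+O(1).
\]
Here $1-\xi''(0)/\xi''(q)$ is asymptotic to $Aq^k$ at $0$, and is bounded below by a positive multiple of $q^k$. Substitute $q=((1-t)/A)^{1/k}y$ and use dominated convergence.

(b) The concave function $\xi''(q)^{-1/2}-(1-q)$ is negative at $0$ and positive at $1$, so $q_P$ is well defined. Let $q_0\in[0,q_P)$ solve $q_0\xi''(q_0)-\xi'(q_0)=a$, and consider
\[
\hx(q)=\min\{\xi''(q_0)^{-1/2},\ \xi''(q)^{-1/2},\ 1-q\}.
\]
This function belongs to $\mathcal K$. The associated $G'$ is nonpositive on $[0,q_0]$, zero on $[q_0,q_P]$, and nonnegative afterwards. So it is the minimizer, as in \cite[Section 2]{Talagrand}. For $h=0$ we read off $\xi''(0)L^2=1$ and $x(0)=0$.

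Let $h\ne0$, and put $A_*=\xi'''(u_x)/\xi''(u_x)$. We have $u_x=q_0$, $L=\xi''(u_x)^{-1/2}$ and $x(u_x)=LA_*/2$. Differentiating $P'=L/2$ gives $P''(a)=-L^3/(4u_x)$. In terms of $d=u_x-u^*$, equation \eqref{ustar} reads
\[
\xi'(u_x-d)-\xi'(u_x)+d\,\xi''(u_x)=(1-t)\xi'(u_x-d).
\]
Hence $d\to0$, $d^2\sim2(1-t)\xi'(u_x)/\xi'''(u_x)$, and $1-cL^2\sim A_*d$. By \eqref{chi} and \eqref{atom},
\[
\chi_t=\frac{2L(u_x^2-(u^*)^2)}{u_x(1-cL^2)^2}+\int_{u_x}^1g'(\hx)\sim\frac{4L}{A_*^2d}+\frac{2L}{A_*^2d}.
\]
This is the stated formula.
\end{proof}

It remains to prove Theorem \ref{thm3}. We need three lemmas about a single process $X$ with covariance $N\xi(R)$. For $0<q<1$ let $S_N(q)=\{\m:|\m|^2=Nq\}$ and
\[
T(q)=\inf_{\psi\in\mathcal K}\mathcal T_q(\psi),\qquad
\mathcal T_q(\psi)=\frac12\log(1-q)+\frac12\int_q^1\Bigl(\xi''\psi+\frac1\psi-\frac1{1-r}\Bigr)dr.
\]
By the Crisanti--Sommers formula for general mixtures \cite{ChenASS}, $T(q)-\frac12\log(1-q)$ is the limiting free energy of the mixture $\xi(q+(1-q)s)-\xi(q)-\xi'(q)(1-q)s$. Thus $T$ is the TAP correction of Subag \cite{Subag}.

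We use the following form of his uniform concentration theorem and his computation of the correction. There are $\alpha_N\to0$ and $n=n_N\to\infty$ such that
\begin{equation}\label{tap}
\inf_{\m\in S_N(q)}\frac1{nN}\log\int_{B(\m)}\exp\sum_{i\le n}\bigl(X(\s^i)-X(\m)\bigr)\,d\lambda_N^{\otimes n}\ge T(q)-o_{\mathbb P}(1).
\end{equation}
Here $B(\m)$ is the set of $n$-tuples in $S_N$ for which all $R(\s^i,\m)$, and all $R(\s^i,\s^j)$ with $i\ne j$, are within $\alpha_N$ of $q$. The symbol $o_{\mathbb P}(1)$ denotes a quantity that tends to $0$ in probability.

\begin{Lemma}\label{band}
Fix $q\in(0,1)$ and $\delta>0$. Uniformly over $\m\in S_N(q)$ and vectors $\y_1,\y_2$ of norm at most $\sqrt N$,
\[
\frac1N\log\int_{\max_l|R(\s-\m,\y_l)|\le\delta}e^{X(\s)-X(\m)}\,d\lambda_N(\s)\ge T(q)-o_{\mathbb P}(1).
\]
\end{Lemma}

\begin{proof}
Call the integral $Z$. For a tuple in $B(\m)$, the Gram matrix of the vectors $(\s^i-\m)/\sqrt N$ has norm at most $4+3n\alpha_N$. This also bounds $\sum_iR(\s^i-\m,\y_l)^2$. So at most $n'=\lfloor2(4+3n\alpha_N)/\delta^2\rfloor=o(n)$ of the $\s^i$ lie outside the domain of $Z$. On the event \eqref{smooth}, the integral in \eqref{tap} is therefore at most $2^nZ^{n-n'}e^{2CNn'}$. The claim follows.
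\end{proof}

Let $M_{\m}$ be the restriction of the quadratic form $\nabla^2X(\m)$ to $\m^\perp$. Let $\rho_q$ be the semicircle law of variance $\xi''(q)$. The next lemma is a standard observation, used in a similar way in \cite{SubagFRSB}.

\begin{Lemma}\label{hess}
Fix $q\in(0,1)$ and a Lipschitz function $\varphi$ with compact support. Then
\[
\sup_{\m\in S_N(q)}\Bigl|\frac1N\tr\varphi(M_{\m})-\int\varphi\,d\rho_q\Bigr|=o_{\mathbb P}(1).
\]
\end{Lemma}

\begin{proof}
For fixed $\m$, the matrix $M_{\m}$ is GOE with off-diagonal variance $\xi''(q)/N$. By Wigner's theorem and Gaussian concentration, a deviation of fixed size has probability at most $e^{-N^2/C}$. We can thus take a union bound over a net of mesh $\delta\sqrt N$. By interlacing, $\tr\varphi(M_{\m})-\tr\varphi(\nabla^2X(\m))$ is bounded. By \eqref{smooth}, $N^{-1}\tr\varphi(\nabla^2X(\m))$ changes by $O(\delta)$ when $\m$ is moved to the net. Let $\delta\downarrow0$.
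\end{proof}

Now fix $u\in\supp\mu$ with $u>0$. Let $E(q,\epsilon)$ be the limit in probability of
\[
\frac1N\max_{\m\in S_N(q)}\Bigl(\sqrt{1-\epsilon}\,X(\m)+h\sum_im_i\Bigr).
\]
The zero temperature Crisanti--Sommers formula \cite{ChenSen,JT}, rescaled to the interval $[0,u]$, states that with $\varrho=q/u$,
\begin{equation}\label{gs}
E(q,\epsilon)=\inf_\psi\frac12\Bigl(\varrho a\psi(0)+\int_0^u\Bigl((1-\epsilon)\varrho^2\xi''(\varrho r)\psi(r)+\frac1{\psi(r)}\Bigr)dr\Bigr).
\end{equation}
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,u]$. Let $\mathcal E(\psi)$ be this functional at $q=u$ and $\epsilon=0$. Then $\mathcal E(\hx)+\mathcal T_u(\hx)=P$. Put $\ell=\hx(u)$ and $\kappa=\xi''(u)\ell+1/\ell$.

\begin{Lemma}\label{first}
Let $\epsilon\downarrow0$ and $0\le\eta=O(\epsilon)$. Then
\begin{align*}
E(u+\eta,\epsilon)&\ge\mathcal E(\hx)+\frac{\kappa\eta}2-\frac\epsilon2\Bigl(\xi'(u)\ell+\int_0^u\xi'x\Bigr)-o(\epsilon),\\
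T(u+2\eta)&\ge\mathcal T_u(\hx)-\kappa\eta-o(\epsilon).
\end{align*}
\end{Lemma}

\begin{proof}
Since $G\ge0$ and $G(u)=G'(u)=0$, the integration by parts that gave \eqref{strong} can be done on $[0,u]$ and on $[u,1]$ separately. It yields
\begin{equation}\label{halves}
\mathcal E(\psi)-\mathcal E(\hx)\ge\int_0^u\frac{(\psi-\hx)^2}{2\psi\hx^2},\qquad
\mathcal T_u(\psi)-\mathcal T_u(\hx)\ge\int_u^1\frac{(\psi-\hx)^2}{2\psi\hx^2}.
\end{equation}

Let $\psi$ attain $T(u+2\eta)$ up to $\epsilon^2$. Its value is at most $\mathcal T_u(\hx)+O(\epsilon)$. Since $\psi$ is nonincreasing and $1/\psi\ge1/(1-r)$, it follows that $\psi(u+2\eta)$ is bounded below. Now
\[
\mathcal T_u(\psi)=\mathcal T_{u+2\eta}(\psi)+\frac12\int_u^{u+2\eta}\Bigl(\xi''\psi+\frac1\psi\Bigr).
\]
So $\mathcal T_u(\psi)\le\mathcal T_u(\hx)+O(\epsilon)$, and $\psi\to\hx$ uniformly on $[u,1]$ by \eqref{halves}. The last term above is then $\kappa\eta+o(\epsilon)$, which proves the second inequality.

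Next let $\psi$ attain $E(u+\eta,\epsilon)$ up to $\epsilon^2$. Its value is at most $\mathcal E(\hx)+O(\epsilon)$. By concavity $\psi(0)(1-r/u)\le\psi(r)\le\psi(0)$, so $\psi$ is uniformly bounded. Expanding \eqref{gs} gives
\[
E(u+\eta,\epsilon)=\mathcal E(\psi)+\frac\eta{2u}\Bigl(a\psi(0)+\int_0^u(r\xi')''\psi\Bigr)-\frac\epsilon2\int_0^u\xi''\psi+O(\epsilon^2).
\]
By \eqref{halves}, $\psi\to\hx$ in $L^2[0,u]$, and the concavity bounds give $\psi(0)\to L$. We may thus replace $\psi$ by $\hx$ in the two linear terms, at a cost $o(\epsilon)$. We have $\mathcal E(\psi)\ge\mathcal E(\hx)$ and $\int_0^u\xi''\hx=\xi'(u)\ell+\int_0^u\xi'x$. It remains to show that
\begin{equation}\label{radial}
aL+\int_0^u(r\xi')''\hx=u\kappa.
\end{equation}
Since $rG'(r)$ vanishes on $\supp\mu$, Fubini's theorem gives $\int_0^u(rG')'x=0$. Therefore
\[
\int_0^u(rG')''\hx=uG''(u)\ell+aL=\frac u\ell-u\xi''(u)\ell+aL.
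\]
On the other hand, $G''+\xi''=\hx^{-2}$ implies $(rG'+r\xi')''\hx=2(r/\hx)'$ almost everywhere. The integral of this over $[0,u]$ is $2u/\ell$. Subtracting gives \eqref{radial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The inequality \eqref{easy} is \eqref{trial} with $a'=a$. If $u=0\in\supp\mu$, then $h=0$, and $\Delta_t(0)=0$ by Proposition \ref{zero}. So let $0<u\in\supp\mu$. Put $\epsilon=(1-t)/2$ and write
\[
X_N^1=\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,Y,\qquad X_N^2=\sqrt{1-\epsilon}\,X-\sqrt\epsilon\,Y,
\]
where $X,Y$ are independent with covariance $N\xi(R)$. We will pick a center using $X$ alone, and then move the two systems in opposite directions in response to $Y$.

Fix $\ell'\in(0,\ell)$ and let $\kappa'=\xi''(u)\ell'+1/\ell'$. Since $\xi''(u)\ell^2\le1$, we have $\kappa'>\kappa\ge2\sqrt{\xi''(u)}$. Let $\varphi$ be a compactly supported Lipschitz function equal to $1/(\kappa'-y)$ on the support of $\rho_u$, and put $J=\int\varphi^2d\rho_u$. The formula for the Stieltjes transform of the semicircle law gives
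\[
\int\varphi\,d\rho_u=\ell',\qquad\int y\varphi(y)^2\,d\rho_u(y)=\kappa'J-\ell'.
\]

Set $\eta=\epsilon\xi'(u)J$, and let $\m\in S_N(u+\eta)$ be a maximizer in the definition of $E(u+\eta,\epsilon)$. Let $\g$ be the projection of $\nabla Y(\m)$ onto $\m^\perp$. Given $X$, it is an isotropic Gaussian vector whose coordinates have variance $\xi'(u+\eta)$. Let $\vv$ be the positive multiple of $\varphi(M_{\m})\g$ with $|\vv|^2=N\eta$, and put
\[
\m^1=\m+\vv,\qquad\m^2=\m-\vv.
\]
Then $\m^1,\m^2\in S_N(u+2\eta)$ and $R(\m^1,\m^2)=u$.

Below, $N\to\infty$ first, and $o(\epsilon)$ denotes a deterministic error as $\epsilon\downarrow0$ with $\ell'$ fixed. Apply Lemma \ref{hess} to $\varphi$, $\varphi^2$ and $y\varphi^2$, and use the law of large numbers for quadratic forms in $\g$. The multiple that defines $\vv$ converges to $\sqrt\epsilon(1+o(1))$, and
\begin{align*}
N^{-1}\sqrt\epsilon\,\g\cdot\vv&=\epsilon\xi'(u)\ell'+o(\epsilon)+o_{\mathbb P}(1),\\
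N^{-1}\vv\cdot M_{\m}\vv&=\kappa'\eta-\epsilon\xi'(u)\ell'+o(\epsilon)+o_{\mathbb P}(1).
\end{align*}
In the sum of the two energies, the terms linear in $\vv$ that come from $X$ and from $h$ cancel. Taylor's formula and \eqref{smooth} give
\[
-\frac1N\bigl(H_N^1(\m^1)+H_N^2(\m^2)\bigr)\ge2E(u+\eta,\epsilon)+\kappa'\eta+\epsilon\xi'(u)\ell'-o(\epsilon)-o_{\mathbb P}(1).
\]

Let $0<\delta<\alpha/2$. Restrict $\s^1$ to the set in Lemma \ref{band} with center $\m^1$, $\y_1=(1,\dots,1)$ and $\y_2=\m^2$. Given $\s^1$, restrict $\s^2$ to the set with center $\m^2$, $\y_1=(1,\dots,1)$ and $\y_2=\s^1$. For such pairs,
\[
|R_{1,2}-u|=|R(\s^1-\m^1,\m^2)+R(\s^1,\s^2-\m^2)|\le2\delta<\alpha.
\]
Apply Lemma \ref{band} to $X_N^2$ in the inner integral and to $X_N^1$ in the outer one. Its uniformity allows the centers to depend on the disorder. By Gaussian concentration the resulting bound passes to the expectation. Letting $\delta\downarrow0$ and using Lemma \ref{first}, we obtain
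\begin{align*}
\liminf_{N\to\infty}p_{N,u,\alpha}&\ge2E(u+\eta,\epsilon)+2T(u+2\eta)+\kappa'\eta+\epsilon\xi'(u)\ell'-o(\epsilon)\\
&\ge2P+(\kappa'-\kappa)\eta-\epsilon\xi'(u)(\ell-\ell')-\epsilon\int_0^u\xi'x-o(\epsilon),
\end{align*}
where the error does not depend on $\alpha$. Since $\kappa'>\kappa$,
\[
\limsup_{t\uparrow1}\frac{\Delta_t(u)}{1-t}\le\frac12\int_0^u\xi'x+\frac12\xi'(u)(\ell-\ell').
\]
Letting $\ell'\uparrow\ell$ and combining this with \eqref{easy} proves \eqref{slope}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aspelmeier}
Aspelmeier, T. (2008) Bond chaos in the Sherrington-Kirkpatrick model. {\it J. Phys. A}, {\bf 41}, 205005. arXiv:0802.3204.

\bibitem{BSZ}
Ben Arous, G., Subag, E. and Zeitouni, O. (2020) Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime. {\it Comm. Pure Appl. Math.}, {\bf 73}, 1732--1828.

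\bibitem{Chatterjee}
Chatterjee, S. (2009) Disorder chaos and multiple valleys in spin glasses. Preprint, arXiv:0907.3381.

\bibitem{HBChen}
Chen, H.-B. (2026) Free energy of spherical vector spin glasses. Preprint, arXiv:2611.00710.

\bibitem{ChenChaos}
Chen, W.-K. (2013) Disorder chaos in the Sherrington-Kirkpatrick model with external field. {\it Ann. Probab.}, {\bf 41}, 3345--3391.

\bibitem{ChenASS}
Chen, W.-K. (2013) The Aizenman-Sims-Starr scheme and Parisi formula for mixed $p$-spin spherical models. {\it Electron. J. Probab.}, {\bf 18}, no. 94.

\bibitem{CHHS}
Chen, W.-K., Hsieh, H.-W., Hwang, C.-R. and Sheu, Y.-C. (2015) Disorder chaos in the spherical mean-field model. {\it J. Stat. Phys.}, {\bf 160}, 417--429. arXiv:1501.02291.

\bibitem{ChenSen}
Chen, W.-K. and Sen, A. (2017) Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\it Comm. Math. Phys.}, {\bf 350}, 129--173.

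\bibitem{FPV}
Franz, S., Parisi, G. and Virasoro, M. A. (1992) The replica method on and off equilibrium. {\it J. Physique I}, {\bf 2}, 1869--1880.

\bibitem{JT}
Jagannath, A. and Tobasco, I. (2017) Low temperature asymptotics of spherical mean field spin glasses. {\it Comm. Math. Phys.}, {\bf 352}, 979--1017.

\bibitem{Ko}
Ko, J. (2020) Free energy of multiple systems of spherical spin glasses with constrained overlaps. {\it Electron. J. Probab.}, {\bf 25}. arXiv:1806.09772.

\bibitem{KoCS}
Ko, J. (2019) The Crisanti-Sommers formula for spherical spin glasses with vector spins. Preprint, arXiv:1911.04355.

\bibitem{MP}
M\'ezard, M. and Parisi, G. (1991) Replica field theory for random manifolds. {\it J. Physique I}, {\bf 1}, 809--836.

\bibitem{PT}
Panchenko, D. and Talagrand, M. (2007) On the overlap in the multiple spherical SK models. {\it Ann. Probab.}, {\bf 35}, 2321--2355.

\bibitem{SubagFRSB}
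Subag, E. (2021) Following the ground states of full-RSB spherical spin glasses. {\it Comm. Pure Appl. Math.}, {\bf 74}, 1021--1044.

\bibitem{Subag}
Subag, E. (2024) Free energy landscapes in spherical spin glasses. {\it Duke Math. J.}, {\bf 173}, 1291--1357. arXiv:1804.10576.

\bibitem{Talagrand}
Talagrand, M. (2006) Free energy of the spherical mean field model. {\it Probab. Theory Rel. Fields}, {\bf 134}, 339--382.

\end{thebibliography}
\end{document}
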